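\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\med}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Sum}{Sum}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The sharp threshold for quadratic replica coupling near the
Almeida-Thouless line of the Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how strong a quadratic coupling two replicas of the
Sherrington-Kirkpatrick model can bear, in a nonzero field near the
Almeida-Thouless line, before their free energy changes. At zero field,
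Guerra and Toninelli proved stability in the whole triangle
$t+\lambda<t_c$, where $t=\beta^2$, $\lambda$ is the coupling and $t_c$ is
the critical value of $t$. We show that this fails in every nonzero field.
Near any point of the line with nonzero field, the threshold is
$\kappa\,(t_c-t)+O((t_c-t)^2)$. The slope $\kappa$ is given in terms of an
elliptic integral, is less than $1/2$, and tends to zero with the field. The
transition there is of first order, and lowers the overlap. We deduce this
from the exact leading order of the free energy cost of overlaps slightly
below the replica symmetric value, on and near the line. The cost is governed
by a variational problem with two components, which we solve explicitly. At
the overlap reached in the transition, its solution breaks replica symmetry
continuously.
\end{abstract}

\section{Introduction}

Guerra and Toninelli \cite{GT} studied the Sherrington-Kirkpatrick model by
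giving two replicas the extra weight $\exp(\lambda N(q_{12}-q)^2/2)$, where
$q_{12}$ is their overlap and $q$ its replica symmetric value. A flow in
$t=\beta^2$ shows that this does not change the limiting free energy if
$t+\lambda<\lambda_c$, for an explicit $\lambda_c$. At zero field $\lambda_c$
is the critical value $t_c=1$. In a field it is smaller than the value $t_c$
of de Almeida and Thouless \cite{AT}, and they asked whether the method can
be carried up to the critical line.

For the uncoupled model the matter is now settled. Lopatto \cite{L} proved
replica symmetry up to the line. Kusuoka and Nakajima \cite{KN} proved
overlap concentration in the open replica symmetric region, by showing that
some small positive coupling is harmless there. These works do not determine
the largest harmless coupling $\lambda_*$, a quantity also considered by
Guerra \cite{G06}. It marks the limit of every possible improvement of the
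stability estimate of \cite{GT}.

Here we compute $\lambda_*$ to leading order at the line. The zero field case
suggests $\lambda_*=t_c-t$, and the Gaussian fluctuations of the overlap
suggest $\lambda_*\sim(t_c-t)/2$. Both values are too large. The overlap
jumps to a lower value before its Gaussian fluctuations become unstable.

To locate the jump we need matching bounds on the free energy of two replicas
with a prescribed overlap. This free energy was introduced by Franz, Parisi
and Virasoro \cite{FPV}, who studied the tails of the overlap with the
replica method. Dilucca et al.\ \cite{D} found, by a replica calculation near
the critical point, that a sufficiently small overlap breaks replica symmetry
even in the paramagnetic phase. We have not compared our constants with those
calculations. Rigorous upper bounds are due to Talagrand \cite{T}, building on
\cite{G03}, and Panchenko \cite{P} proved that the best such bound, over all
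matrix valued order parameters, is exact. Our task is to bound this infimum
from below. We reduce it to a cubic functional, of the kind used in the
physics of the transition \cite{BR}, and we find the global minimum of that
functional. The last step uses convexity in the law of the order parameter,
an idea from \cite{AC,CIM}.

Section 2 contains the definitions and the main results. The cubic problem is
solved in Section 3. Sections 4 and 5 show that only symmetric order
parameters uniformly close to the replica symmetric one matter. In Section 6
we expand the free energy, and in Section 7 we obtain the threshold. Section 8
lists what remains open.

\section{The general structure of the coupled model}

For $\sigma\in\{-1,1\}^N$, $t>0$ and $h>0$, the Boltzmann factor is
$e^{H(\sigma)}$, where
$$H(\sigma)=\sqrt{t/N}\sum_{i<j}J_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i$$
and the $J_{ij}$ are independent unit Gaussians. Our $h$ is the $\beta h$ of
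\cite{GT}. Let $z$ be a unit Gaussian, and let $q$ be the unique solution of
$$q=EM^2,\qquad M=\tanh(h+\sqrt{tq}\,z).$$
Put $v=1-M^2$ and $\bar\alpha=E\ln2\cosh(h+\sqrt{tq}\,z)+t(1-q)^2/4$. We use
the following functions of $(t,h)$:
\begin{gather*}
t_c=\frac1{Ev^2},\qquad r=1-\frac t{t_c},\qquad \chi=tE[M^2v],\\
w=\frac{2E[M^2v^2]}{Ev^3},\qquad K=\frac{t^3Ev^3}6,\qquad
\rho=\frac{tr}{12K}.
\end{gather*}
The Almeida-Thouless line is $r=0$. If $r\ge0$, then
$N^{-1}E\ln\sum_\sigma e^{H(\sigma)}\to\bar\alpha$ \cite[Theorem 1.1]{L}. On
the line we have $0<w<2/3$, by Lemma \ref{scalar} below.

With $q_{12}=N^{-1}\sum_i\sigma^1_i\sigma^2_i$, define
\begin{align*}
\tilde\alpha(\lambda)&=\lim_N\frac1{2N}E\ln\sum_{\sigma^1,\sigma^2}
e^{H(\sigma^1)+H(\sigma^2)+\lambda N(q_{12}-q)^2/2},\\
\Phi(u)&=\lim_{\eta\downarrow0}\lim_N\frac1NE\ln\sum_{|q_{12}-u|<\eta}
e^{H(\sigma^1)+H(\sigma^2)},\qquad I(u)=2\bar\alpha-\Phi(u).
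\end{align*}
The limits exist by \cite{P}. The function $\Phi$ is jointly continuous in
$(t,h,u)$. Indeed, it is Lipschitz in $(t,h)$, and flipping $\eta N$ spins
changes energy and entropy by $O(\sqrt\eta N)$, since the matrix $J$ has
norm $O(\sqrt N)$. Gaussian concentration gives
\begin{equation}\label{max}
\tilde\alpha(\lambda)=\bar\alpha+\frac12\max_{|u|\le1}
\Big(\frac\lambda2(u-q)^2-I(u)\Big).
\end{equation}
For $r\ge0$, $I$ is the quenched rate function of the overlap, and
\begin{equation}\label{star}
\lambda_*:=\sup\{\lambda\ge0:\tilde\alpha(\lambda)=\bar\alpha\}
=\inf_{u\ne q}\frac{2I(u)}{(u-q)^2}.
\end{equation}

We always write $u=q+\eps$. To describe $I$ near the line, put
$$A=\rho-\frac w2\eps,\qquad B=A+\eps,\qquad
\mathsf k(s,s')=\frac{(s+s')^3+|s-s'|^3}4,$$
and $T(X)=E\mathsf k(X,X')$, where $X'$ is an independent copy of $X$. For
bounded random variables with $EX=0$ and $Y\ge0$, let
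$$\cQ(X,Y)=3A\,EX^2+3B\,EY^2+T(X)+T(Y)-\frac w2E(X^3+3XY^2).$$
Define
\begin{equation}\label{J}
\cG=-\inf\cQ,\qquad
\cJ(\rho,\eps)=3\rho\eps^2+\Big(1-\frac{3w}2\Big)\eps^3+\cG .
\end{equation}
For fixed $w$, $\cJ$ is homogeneous of degree three. In Section 3 we compute
it in the two sectors
$$\mathcal S_0=\{\eps\le0,\ B\ge0\},\qquad
\mathcal S_\infty=\{\eps<0,\ -w<\rho/|\eps|<1-w/2\}.$$
They cover the quadrant $\rho\ge0$, $\eps\le0$, and a part of the region
$\rho<0$.

\begin{theorem}\label{cost}
Let $(t_0,h_0)$ be on the Almeida-Thouless line, with $h_0>0$. For
$(t,h,\eps)$ in a neighborhood of $(t_0,h_0,0)$, with
$(\rho,\eps)\in\mathcal S_0\cup\mathcal S_\infty$, we have uniformly
$$I(q+\eps)=K\cJ(\rho,\eps)+O\big((|r|+|\eps|)^4\big).$$
\end{theorem}

\begin{theorem}\label{threshold}
{\rm(i)} Whenever $h>0$ and $r>0$,
$$\lambda_*\le\frac{tr'}{1-r'}<t_c-t,\qquad
\text{where }\ r'=r\,\frac{r+2\chi}{r+4\chi}.$$
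{\rm(ii)} Near a point of the line with $h_0>0$, on the side $r>0$,
$$\lambda_*=\kappa(w)\,(t_c-t)+O(r^2),\qquad
\kappa(w)=\min_{e>0}\frac{\cJ(1,-e)}{6e^2},$$
and
\begin{equation}\label{kappa}
\frac w3<\kappa(w)<\min\Big(2w,\frac2{3(2-w)}\Big)<\frac12 .
\end{equation}
At $\lambda=\lambda_*$ the maximum in \eqref{max} is attained at $q$ and at
some other point. Every such other point has $q-u\asymp r$ and
$(\rho,\eps)\in\mathcal S_\infty$. In particular,
$\partial_\lambda\tilde\alpha$ jumps at $\lambda_*$.

\noindent{\rm(iii)} At a point of the line with $h>0$,
$\tilde\alpha(\lambda)-\bar\alpha\asymp\lambda^3$ as $\lambda\downarrow0$.
\end{theorem}

The bound in (i) is the one expected from Gaussian fluctuations, and it is
asymptotic to $(t_c-t)/2$ at the line. Part (ii) shows that it is not sharp.
When $(t_0,h_0)\to(1,0)$ we have $q\to0$, so that $w\to0$ and $\kappa\to0$.
This should be compared with the bound $\lambda_*\ge t_c-t$ of \cite{GT} at
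$h=0$.

\section{The cubic variational problem}

In this section $w\in(0,2/3)$, $\rho$ and $\eps$ are free parameters. For
$0\le p<1$ let
$$R(p)=1+p^2-2p^3,\qquad U(p)=1+\int_0^p\frac{s\,ds}{\sqrt{R(s)}},\qquad
F(p)=\frac{wp(3+p^2)}{2(1+p^3)}.$$
We have $R>0$ and $F'=3wR/(2(1+p^3)^2)$, so $F$ increases from $0$ to $w$.
Consider the equations, for $c>0$ and $0<P<1$,
\begin{equation}\label{param}
\begin{split}
-\eps&=c\Big(\frac{P-wP^2}{\sqrt{R(P)}}+\frac w2U(P)\Big),\\
\rho&=\frac{wc}2\Big((1-w)U(P)-\frac{P+P^2-\frac w2(1+3P^2)}{\sqrt{R(P)}}\Big).
\end{split}
\end{equation}
The ratio $\rho/|\eps|$ tends to $1-w/2$ as $P\to0$, and to $-w$ as $P\to1$.
Hence there is a solution at every point of $\mathcal S_\infty$. Define a
curve on $0\le p\le P$ by
$$y(p)=\frac{cp}{\sqrt{R(p)}},\qquad x'(p)=p\,y'(p),\qquad
x(P)=\frac{wc}2\Big(\frac{1+P^2}{\sqrt{R(P)}}-U(P)\Big).$$
Let $(X_*,Y_*)=(x(\mathbf p),y(\mathbf p))$, where $\mathbf p$ has density
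$F'$ on $(0,P)$ and an atom of mass $1-F(P)$ at $P$.

\begin{theorem}\label{cubic}
In $\mathcal S_0$ we have $\cG=0$, attained at $X=Y=0$. In
$\mathcal S_\infty$ the law of $(X_*,Y_*)$ is the unique minimizer of $\cQ$,
and
\begin{equation}\label{G}
\cG=-A\,EX_*^2-B\,EY_*^2 .
\end{equation}
If moreover $\rho\ge0$, then $|B|^3\le\cG\le(1+3w^2)|B|^3$.
\end{theorem}

\begin{proof}
We first reduce the problem to a pointwise inequality. A compactly supported
signed measure $\nu$ with zero mass and zero mean is the second derivative of
a compactly supported function $L$, and
$$\iint|s-s'|^3\,d\nu\,d\nu=12\int L^2,\qquad
\iint(s+s')^3\,d\nu\,d\nu=0 .$$
Thus $\iint\mathsf k\,d\nu\,d\nu>0$ unless $\nu=0$. The same conclusion holds
for $\nu$ of zero mass on $[0,\infty)$, by the first identity applied to the
sum of $\nu$ and its reflection. Given an admissible pair $(X_*,Y_*)$ and a
constant $c_0$, set
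$$V(x,y)=3Ax^2+3By^2+2E\mathsf k(x,X_*)+2E\mathsf k(y,Y_*)
-\frac w2(x^3+3xy^2)-c_0x .$$
Since $T$ is quadratic in the law, we obtain
\begin{equation}\label{convex}
\cQ(X,Y)-\cQ(X_*,Y_*)\ge EV(X,Y)-EV(X_*,Y_*),
\end{equation}
strictly unless both marginals agree. It suffices to show that $(X_*,Y_*)$
takes its values among the minimum points of $V$ on
$\mathbb R\times[0,\infty)$.

In $\mathcal S_0$ we have $A\ge B\ge0$. Take the zero pair and $c_0=0$. Then
$V\ge x_+^3+y^3-\frac w2(x^3+3xy^2)\ge0$, because $3xy^2\le x^3+2y^3$ for
$x\ge0$.

In $\mathcal S_\infty$, take the pair defined above. We have
$y'=c(1+p^3)R^{-3/2}$ and $Fy'=\frac{wc}2p(3+p^2)R^{-3/2}$. Differentiation
in $P$ verifies
\begin{equation}\label{moments}
\int_0^PFx'\,dp=x(P),\qquad \int_0^PF\,(y^2)'\,dp=wP\,y(P)^2 .
\end{equation}
Hence $EX_*=0$ and $EY_*^2=(1-wP)y(P)^2$. Since
$2\partial_s^2\mathsf k=6\max(s,s')$, we have $V_{xx}=6\mathcal A$,
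$V_{yy}=6\mathcal B$ and $V_{xy}=-3wy$, where
$$\mathcal A=A+E\max(x,X_*)-\frac w2x,\qquad
\mathcal B=B+E\max(y,Y_*)-\frac w2x .$$
We claim that along the curve
\begin{equation}\label{AB}
\mathcal A=\frac{wc}{2\sqrt R},\qquad \mathcal B=\frac{wcp^2}{2\sqrt R}.
\end{equation}
The derivatives in $p$ of the left sides are
\begin{align*}
(F-w/2)\,py'&=\tfrac{wc}2(3p^2-p)R^{-3/2},\\
(F-wp/2)\,y'&=\tfrac{wc}2(2p+p^3-p^4)R^{-3/2},
\end{align*}
and these are also the derivatives of the right sides. At $p=P$ the left
sides are $A+(1-w/2)x(P)$ and $B+y(P)-wx(P)/2$. Solving \eqref{AB} at $p=P$
for $\eps$ and $\rho$ gives exactly \eqref{param}. This proves the claim.

By \eqref{AB}, the Hessian of $V$ annihilates the tangent $(p,1)$, so
$\nabla V$ is constant on the curve. We have $V_y(x,0)=0$, and we choose
$c_0$ so that $V_x(x(0),0)=0$. Then $\nabla V=0$ on the curve.

The function $\mathcal A(x)$ is positive on $[x(0),x(P)]$. It has slope
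$-w/2$ to the left of this interval and $1-w/2$ to the right. Therefore
$V(\cdot,y)$ is uniformly convex. Let $\hat x(y)$ be its minimum point and
$W(y)=V(\hat x(y),y)$. Extend the notation $p$ by
$p=\hat x'(y)=wy/(2\mathcal A)$. Then $W''=6\mathcal B-3wyp$, and $W'=W''=0$
on $[0,y(P)]$.

For $y>y(P)$ we have $p<1$. Indeed, $\mathcal A-wy/2$ is positive at $y(P)$,
and its derivative $(1-w/2)p-w/2$ would be positive at a first zero. Also
$y\,dp/dy\le p$, because $\mathcal A$ increases. Consequently
$$W'''=6-3wp-3w\Big(p+y\frac{dp}{dy}\Big)\ge6-9w>0 .$$
The minimum points of $V$ are thus exactly the points of the curve. By
\eqref{convex}, $(X_*,Y_*)$ is a minimizer. Any other one has the same
marginals and lives on the same curve, so it has the same law. Formula
\eqref{G} follows from stationarity under dilations of $(X_*,Y_*)$.

Finally, $B<0$ in $\mathcal S_\infty$, and the pair $X=0$, $Y=|B|$ gives
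$\cG\ge|B|^3$. By \eqref{moments}, $x(P)\le wy(P)$. Then \eqref{AB} gives
$$|B|=\Big(1-\frac{wP}2\Big)y(P)-\frac w2x(P)
\ge\Big(1-\frac{wP}2\Big)\Big(1-\frac{3w^2}4\Big)y(P).$$
If $\rho\ge0$, then $A\ge0$, and
$$\cG\le|B|(1-wP)y(P)^2\le(1-3w^2/4)^{-2}|B|^3\le(1+3w^2)|B|^3 .\qedhere$$
\end{proof}

We also note, from \eqref{param} and $0\le x'\le y'$, that
\begin{equation}\label{size}
|X_*|,\ Y_*\le y(P)\le|\eps|/(1-w).
\end{equation}

\section{Trial states for two replicas}

We recall the formula of \cite{P}. Let
$D=\left(\begin{smallmatrix}1&u\\u&1\end{smallmatrix}\right)$,
$\one=(1,1)^T$, $\xi(s)=ts^2/2$ and $\theta(s)=s\xi'(s)-\xi(s)$. These
functions act on matrices entry by entry. We write $\Sum$ for the sum of the
entries, and $\circ$ for the entrywise product.

A \emph{trial state} consists of a real number $\ell$, positive weights
$\mu_0,\dots,\mu_k$ of sum one, and matrices
$0\le\gamma_0\le\dots\le\gamma_k\le D$, ordered as quadratic forms. Put
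$m_j=\mu_0+\dots+\mu_j$. Let $\pi$ be the step function on $[0,1]$ that takes
the successive values $\gamma_j$ on intervals of lengths $\mu_j$. Let
$(\nu_\omega)$ be a Ruelle cascade with parameters $m_0,\dots,m_{k-1}$, and
let $Z_\omega\in\mathbb R^2$ be centered Gaussian vectors with
$EZ_\omega Z_{\omega'}^T=\xi'(\gamma_{\omega\wedge\omega'})$. Define
\begin{align*}
\cP={}&E\ln\sum_{\omega,\ \tau\in\{-1,1\}^2}\nu_\omega\exp\Big(
\tau\cdot(h\one+Z_\omega)+\tfrac12\tau^T(\xi'(D)-\xi'(\gamma_k))\tau
+\ell\tau_1\tau_2\Big)\\
&-\ell u-\frac12\Sum\Big(\theta(D)-\int\theta(\pi)\Big).
\end{align*}
Then \cite[Theorem 2 and Lemma 2]{P}, with the field included in the single
spin measure, state that
\begin{equation}\label{parisi}
\Phi(u)=\inf\cP .
\end{equation}
The formula also holds if replica $a$ has additional even $p$-spin terms with
rapidly decreasing coefficients $\beta_p(a)\ge0$. The entry $(a,b)$ of $\xi$
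then acquires the term $\sum_p\beta_p(a)\beta_p(b)s^p$.

Let $\med{\cdot}$ be the Gibbs average on $(\omega,\tau)$. We use the
standard properties of cascades \cite[Chapter 14]{T}. The first term of $\cP$
is computed by the Parisi recursion $X\mapsto m_j^{-1}\ln Ee^{m_jX}$. Under
$E\med{\cdot}$, the level $\omega\wedge\omega'$ has law $\mu$. The matrices
$$\Gamma_j=\mu_j^{-1}E\med{\tau\tau'^T1_{\{\omega\wedge\omega'=j\}}}$$
are the second moments of successive conditional expectations of $\tau$, so
that $0\le\Gamma_0\le\dots\le\Gamma_k\le E\med{\tau\tau^T}$. Gaussian
integration by parts gives, for a variation of the $\gamma_j$,
\begin{equation}\label{variation}
\dot\cP=\frac12\sum_j\mu_j
\Sum\big(\xi''(\gamma_j)\circ(\gamma_j-\Gamma_j)\circ\dot\gamma_j\big).
\end{equation}
In particular $\cP$ is Lipschitz in $\pi\in L^1$, uniformly in $\ell$ and $k$.

Call a state \emph{symmetric} if $\pi_{11}=\pi_{22}$, and \emph{stationary}
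if $E\med{\tau_1\tau_2}=u$ and $\Gamma_j=\gamma_j$ for all $j$. Reductions to
such states are known in related settings \cite{BS,I,CM}. We give a proof,
using the perturbation idea of \cite{BS}.

\begin{lemma}\label{symmetric}
Let $|u|<1$. Among the symmetric states with given weights, $\cP$ has a
minimum point, which is stationary. Moreover, $\Phi(u)$ is the infimum of
$\cP$ over symmetric stationary states.
\end{lemma}

\begin{proof}
Fix the weights. A minimum exists, with or without the symmetry constraint,
because $\cP\to\infty$ uniformly as $|\ell|\to\infty$. The equation for
$\ell$ gives $E\med{\tau\tau^T}=D$. Hence $(\Gamma_j)$ is admissible, and it
is symmetric if $(\gamma_j)$ is. Take $\dot\gamma_j=\Gamma_j-\gamma_j$ in
\eqref{variation}. Since $\xi''\ge t$, we get $\Gamma_j=\gamma_j$.

Now add the terms $\beta_p(1)=\beta_p(2)=\beta_p=\eta4^{-p}$, for
$p=4,6,\dots$, and take a minimizing sequence of stationary states for this
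model. For one $p$, replace the two coefficients by $\beta_p\pm\vartheta$.
The constrained free energy is convex and even in $\vartheta$. It follows from
\eqref{parisi} that $\cP(\vartheta)\ge\cP(0)-o(1)$ along the sequence, for
$|\vartheta|\le\beta_p$. Integration by parts bounds
$\partial_\vartheta^2\cP$ uniformly, so $\partial_\vartheta\cP(0)\to0$. For a
stationary state it also gives
$$\partial_\vartheta\cP(0)=\frac12\Sum\Big(\partial_\vartheta\xi(D)
-\int\partial_\vartheta\xi(\pi)\Big)=-\beta_p\int(\pi_{11}^p-\pi_{22}^p).$$
Pass to a subsequence converging in $L^1$. The limiting diagonal entries are
nonnegative and nondecreasing, and they have the same even moments of order
at least four. They are therefore equal. Averaging $\pi$ with its image under
exchange of the two replicas thus gives a symmetric minimizing sequence.
Finally let $\eta\to0$, which changes $\cP$ by a uniformly small amount.
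\end{proof}

\section{Localization of the order parameter}

For $|u|\le q$, let $f(u)=E\tanh(h+z_1)\tanh(h+z_2)$, where $z_1,z_2$ are
centered Gaussians with variance $tq$ and covariance $tu$. For $s\ge0$ let
$$g(s)=E\tanh^2h_s,\qquad h_s=h+\sqrt{tq}\,z+ts\tau+\sqrt{ts}\,z' .$$
Here $\tau=\pm1$ has mean $M$ given $z$, and $z'$ is an independent unit
Gaussian. Thus $\tanh h_s$ is the conditional mean of $\tau$ given $z$ and
$h_s$. The next two lemmas follow the arguments of \cite{L,KN,T}.

\begin{lemma}\label{scalar}
If $r\ge0$, then $f(u)>u$ for $-q\le u<q$, and $g(s)<q+s$ for $s>0$. If
$r=0$, then $0<w<2/3$.
\end{lemma}

\begin{proof}
We have $f(q)=q$, and $f'<tEv^2\le1$ on $(-q,q)$ by Cauchy-Schwarz. Next,
$g(0)=q$, and It\^o's formula gives
$$g'=tE\sech^4h_s,\qquad g''=t^2E(4\sech^4h_s-6\sech^6h_s).$$
If $t(1-q)\le1$, then $g'<t(1-g)\le1$, as required.

Suppose that $t(1-q)>1$, which is the case when $r=0$. Then $h<tq$.
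Otherwise we would have $1-q\le E\sech^2(tq+\sqrt{tq}\,z)\le1/(1+tq)$, that
is, $t(1-q)\le1$. The second inequality here compares the best estimate of a
random sign in Gaussian noise with the best linear estimate.

The symmetrized density of $h_s$ is $\varphi_s(y)\cosh y$, where
$$\varphi_0(y)\propto e^{-y^2/2tq}\cosh(hy/tq)/\cosh y$$
and $\varphi_s$ is proportional to a Gaussian convolution of $\varphi_0$.
These functions are even and decrease on $[0,\infty)$. The function
$3\sech^3-4\sech^5$ has integral zero, is negative near the origin, and
changes sign once on $[0,\infty)$. Hence $3E\sech^4h_s\le4E\sech^6h_s$,
strictly at $s=0$. This gives $w=2Ev^2/Ev^3-2<2/3$. It also gives $g''<0$,
and $g'(0)\le1$ completes the proof.
\end{proof}

\begin{lemma}\label{gap}
If $r\ge0$, then $I(u)>0$ for $u\ne q$, and $I(q)=0$.
\end{lemma}

\begin{proof}
For $-q\le u<q$, take the single matrix
$\left(\begin{smallmatrix}q&u\\u&q\end{smallmatrix}\right)$. For $u>q$, take
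$q\one\one^T$ and $u\one\one^T$ with weights $1/2$. In both cases
$\cP=2\bar\alpha$ at $\ell=0$. The derivative in $\ell$ is $f(u)-u$ or
$g(u-q)-u$, which is not zero. For $u<-q$, use the second state with $|u|$ in
place of $u$ and $(1,-1)^T$ in place of $\one$. The inner average in the
recursion is then that of $\sqrt{\cosh(h+y)\cosh(h-y)}$. Cauchy-Schwarz,
which is strict since $h>0$, gives $\cP<2\bar\alpha$ at $\ell=0$. Finally
$\min I=0$ by \cite{L}.
\end{proof}

For a symmetric state write $\gamma_j=q\one\one^T+s_j$ and $d=\eps+\ell/t$.
Let $a_j$ and $b_j$ be the eigenvalues of $s_j$ on $(1,1)$ and $(1,-1)$. The
corresponding step functions $a,b$ are nondecreasing, and $b\ge0$. We regard
them as random variables on $[0,1]$, and set
$$\delta=|d|+\|a\|_\infty+\|b\|_\infty,\qquad \Delta=d-\int a,\qquad
S_2=2d^2-\int(a^2+b^2).$$
Substitution in the definition of $\cP$ gives the exact identity
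\begin{equation}\label{exact}
\cP-2\bar\alpha=\Psi(d,s)-\Psi(0,0)-tq\Delta+\frac t2(d-\eps)^2-\frac t4S_2,
\end{equation}
where
$$\Psi(d,s)=E\ln\sum_{\omega,\tau}\nu_\omega\exp\Big(\tau\cdot(h\one+Z_\omega)
-\frac t2\tau^Ts_k\tau+td\,\tau_1\tau_2\Big).$$

\begin{lemma}\label{local}
Let $h_0>0$ and $r(t_0,h_0)\ge0$. Suppose that $(t,h,\eps)\to(t_0,h_0,0)$
along a sequence, and take symmetric stationary states with
$\cP-\Phi(u)\to0$. Then $\delta\to0$.
\end{lemma}

\begin{proof}
\emph{Convergence in $L^2$.} Consider Guerra's interpolation for the pair
constrained by $|q_{12}-u|<\eta$. The two body interaction is multiplied by
$\sqrt\vartheta$, and each site receives an independent copy of the field
$\sqrt{1-\vartheta}\,Z_\omega$. Keeping the remainder in the proof of
\cite[Lemmas 1 and 2]{P}, we have
\begin{equation}\label{sumrule}
\cP-\Phi(u)\ge\frac t4\liminf_{\eta\downarrow0}\liminf_N\int_0^1
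E\med{|\mathsf R-\gamma_{\omega\wedge\omega'}|^2}_\vartheta\,d\vartheta .
\end{equation}
Here $\mathsf R$ is the matrix of overlaps between two copies of the pair,
and $|\cdot|$ is the Euclidean norm.

Fix $\eta'>0$, and restrict the partition function of the two copies to
$|\mathsf R-q\one\one^T|\ge\eta'$. At $\vartheta=1$ this lowers the limiting
free energy by at least a constant $c_1>0$, for all late terms of the
sequence. This follows from Lemma \ref{gap} and continuity: the unrestricted
free energy tends to $4\bar\alpha$, while the restriction keeps one overlap
away from $q$. Conditionally on the cascade weights, both free energies are
Lipschitz in $\vartheta$, uniformly in the state. A gap $c_1/2$ therefore
persists on an interval $[\vartheta_0,1]$ independent of the state. By
Gaussian concentration, the restricted event has vanishing probability there
as $N\to\infty$. Since $\omega\wedge\omega'$ has law $\mu$, \eqref{sumrule}
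yields
$$\cP-\Phi(u)\ge\frac t4(1-\vartheta_0)
\big(\|\pi-q\one\one^T\|_2-\eta'\big)_+^2 .$$
Hence $s\to0$ in $L^2$.

\emph{The multiplier.} The convex functions $\Psi(\cdot,s)$ now converge
pointwise to $\Psi(\cdot,0)$. The limit is strictly convex, with derivative
$tq$ at zero. Stationarity says that $\partial_d\Psi(d,s)=tu$, so $d\to0$.

\emph{The endpoints.} Pass to a subsequence on which $\gamma_0$ and
$\gamma_k$ converge. By monotonicity the limits are $u'\one\one^T$, with
$0\le u'\le q$, and $q\one\one^T+S$, with $S\ge0$.

The matrix $\Gamma_0$ is the second moment of the conditional expectation of
$\med\tau$, given the Gaussian field at the root. The matrix $\Gamma_k$ is
the average under $E\med{\cdot}$ of a smooth function of $Z_\omega$ with
bounded derivatives. Gaussian interpolation shows that both are Lipschitz in
the parameters, in $(d,\gamma_0,\gamma_k)$ and in $\pi\in L^1$, uniformly in
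$k$. We may therefore compute their limits from the three matrices
$u'\one\one^T\le q\one\one^T\le q\one\one^T+S$, with $d=0$ and weights
tending to $(0,1,0)$.

For $\Gamma_0$ this gives $u'=f(u')$, whence $u'=q$. For $\Gamma_k$ it gives
$q\one\one^T+S=E\hat\tau\hat\tau^T$. Here $\tau_1,\tau_2$ are independent
signs of mean $M$ given $z$, and $\hat\tau$ is the conditional mean of $\tau$
given $z$ and $tS\tau+\sqrt{tS}\,z'$, with $z'$ a standard Gaussian vector.
Replacing $S$ by $\|S\|\mathrm{Id}$ amounts to making a further observation,
which increases $E\hat\tau\hat\tau^T$. Thus
$S\le(g(\|S\|)-q)\mathrm{Id}$, and Lemma \ref{scalar} forces $S=0$.
\end{proof}

\section{Expansion of the free energy}

Put
$$S_3=-3d\int(a^2-b^2)+T(a)+T(b)+w\Big(2d^3-\frac12\int(a^3+3ab^2)\Big).$$
Let $N_j$ be the matrix whose eigenvalues on $(1,1)$ and $(1,-1)$ are
$$2a_j\Delta-\int(a_j-a)_+^2\qquad\text{and}\qquad
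-2b_j\Big(d+\int b\Big)-\int(b_j-b)_+^2 .$$

\begin{lemma}\label{expansion}
For symmetric states with $\delta\le1$,
\begin{align}
\cP-2\bar\alpha&=\frac t2(d-\eps)^2+t\chi\Delta^2+K(S_3-3\rho S_2)
+O(|\Delta|\delta^2+\delta^4),\label{E1}\\
\Gamma_j-\gamma_j&=\Theta\one\one^T-rs_j+\frac{6K}t(N_j+w\,s_j\circ s_j)
+O(|\Delta|\delta+\delta^3),\label{E2}\\
E\med{\tau_1\tau_2}&=q+\Theta+(1-r)d+O(\delta^2),\label{E3}
\end{align}
where $\Theta=2\chi\Delta+O(\delta^2)$ does not depend on $j$. The errors are
uniform in $k$, $j$ and the weights, and locally uniform in $(t,h)$.
\end{lemma}

\begin{proof}
Replace $(d,s)$ by $\vartheta(d,s)$, with $0\le\vartheta\le1$. By integration
by parts, a derivative in $\vartheta$ inserts a factor $O(\delta)$ in a Gibbs
average, and adds a bounded number of replicas. In $\Gamma_j$ the indicator
remains present, and its mean is $\mu_j$. The Taylor remainders are therefore
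uniform, and it remains to identify the coefficients at $\vartheta=0$.

By the Parisi recursion, these are polynomials in $d$, the $s_j$ and the
$m_j$. So we may assume $s_0\ge0$, and separate the field $\sqrt{tq}\,z\one$
from an independent root field of covariance $ts_0$. Replace the average over
the latter by $n^{-1}\ln Ee^{n(\cdot)}$. The coefficients are polynomials in
$n$ as well, and we need them at $n=0$. They are determined by their values
when $m_{-1}=n,m_0,\dots,m_k=1$ are positive integers, each a proper multiple
of the next.

For such integers the Gaussian integrals are explicit:
$$\Psi(d,s)-\Psi(0,0)=\frac1nE\ln E_M
\exp\Big(\frac t2\sum_{i,l}\phi_{il}\tau_i\tau_l\Big).$$
Here $E_M$ averages $2n$ independent signs of mean $M$, and $\phi$ is a
hierarchical matrix of $2\times2$ blocks. Its diagonal blocks are
$\left(\begin{smallmatrix}0&d\\d&0\end{smallmatrix}\right)$, and each block
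row contains $m_{j-1}-m_j$ blocks $s_j$. The matrix $\Gamma_j$ is the
correlation of the spins in such a block. All rows of $\phi$ have the same
sum, which we again call $\Delta$, since it equals $d-\int a$ at $n=0$.

Write $\tau_i=M+\eta_i$, so that $E_M\eta_i^2=v$ and $E_M\eta_i^3=-2Mv$. The
exponent is
$$ntM^2\Delta+tM\Delta\sum_i\eta_i+\frac t2\sum_{i,l}\phi_{il}\eta_i\eta_l .$$
The third cumulant of the last sum comes from triangles and from triple
edges. Through third order, $\Psi(d,s)-\Psi(0,0)$ is therefore
$$tq\Delta+t\chi\Delta^2+\frac{t(1-r)}{4n}\Tr\phi^2
+\frac Kn\Big(\Tr\phi^3+w\sum_{i,l}\phi_{il}^3\Big),$$
plus multiples of $\Delta^3$ and $\Delta\Tr\phi^2/n$. Similarly, for $i\ne l$,
the mean of $\tau_i\tau_l$ is, through second order,
$$q+\Theta+(1-r)\phi_{il}+\frac{6K}t\big((\phi^2)_{il}+w\phi_{il}^2\big),$$
plus multiples of $\Delta^2$ and $\Delta\phi_{il}$. The term $\Theta$ is the
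expansion of the mean of $M(\eta_i+\eta_l)$. It does not depend on $i,l$,
because all spins are equivalent, and its linear part is $2\chi\Delta$.

Finally, $\phi$ splits into two scalar hierarchical matrices, with entries
$(d,a_j)$ and $(-d,b_j)$. Counting intermediate indices, the entry of level
$j$ in the square of the first is, at $n=0$,
$$2da_j-\sum_{i\le j}\mu_ia_i^2-m_ja_j^2-2a_j\sum_{i>j}\mu_ia_i
=2a_j\Delta-\int(a_j-a)_+^2 .$$
The diagonal entry of its square is $d^2-\int a^2$. The diagonal entry of its
cube is then $d^3-3d\int a^2+T(a)$. The second matrix is treated in the same
way. Together with \eqref{exact} and $tr/4=3K\rho$, this proves the lemma.
\end{proof}

If $d=\int a=\eps$, expanding around the mean of $a$ gives
\begin{equation}\label{reduce}
S_3-3\rho S_2=-3\rho\eps^2-\Big(1-\frac{3w}2\Big)\eps^3+\cQ(a-\eps,b).
\end{equation}

\begin{proof}[Proof of Theorem \ref{cost}]
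Take $\ell=0$, and let $(a-\eps,b)$ be the minimizer of Theorem \ref{cubic},
written as a pair of nondecreasing functions and averaged over a fine
partition of $[0,1]$. Then $\Delta=0$. By \eqref{size}, $\delta=O(|\eps|)$,
and the state is admissible for small $\eps$. From \eqref{parisi},
\eqref{E1} and \eqref{reduce} we get, in the two sectors,
\begin{equation}\label{left}
I(q+\eps)\ge K\cJ(\rho,\eps)-C\eps^4 .
\end{equation}
The choice $a=\eps$, $b=0$ gives, for either sign of $\eps$,
\begin{equation}\label{right}
I(q+\eps)\ge K\big(3\rho\eps^2+(1-3w/2)\eps^3\big)-C\eps^4 .
\end{equation}

For the opposite bound put $\zeta=|r|+|\eps|$. Take a minimizing sequence of
symmetric stationary states. By Lemma \ref{local}, if the neighborhood is
small enough, $\delta$ is eventually below any prescribed constant. We show
that in fact $\delta=O(\zeta)$.

Since $\chi>0$, stationarity and \eqref{E2}, \eqref{E3} give
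\begin{equation}\label{massive}
|\Theta|+|\Delta|+|d-\eps|=O(\delta^2+\zeta\delta).
\end{equation}
Write $\simeq$ for equality up to $O(\delta^3+\zeta\delta)$. The two
eigenvalues of \eqref{E2} give, with $c_2$ independent of $j$,
\begin{align*}
-\int(a_j-a)_+^2+\frac w2(a_j^2+b_j^2)&\simeq c_2,\\
-2b_j\int b-\int(b_j-b)_+^2+wa_jb_j&\simeq0 .
\end{align*}
Add the two equations at $j=k$, and subtract the first at $j=0$. Since
$a_k\int a\simeq0$, the result is
$$a_k^2+b_k^2-\frac w2(a_k+b_k)^2+\int(a^2+b^2)
+\frac w2(a_0^2+b_0^2)\simeq0 .$$
The left side is at least $(1-w)(a_k^2+b_k^2)+wa_0^2/2$. Also $d^2\simeq0$.
By monotonicity of $a$ and $b$ we conclude that
$\delta^2\le C(\delta^3+\zeta\delta)$, and so $\delta=O(\zeta)$.

By \eqref{massive}, $d$ and $\int a$ differ from $\eps$ by $O(\zeta^2)$.
Shifting both to $\eps$ changes $S_3-3\rho S_2$ by $O(\zeta^4)$. Hence
\eqref{E1} and \eqref{reduce} yield
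\begin{equation}\label{final}
\cP-2\bar\alpha=-K\cJ(\rho,\eps)
+K\Big(\cQ\big(a-\textstyle\int a,\,b\big)+\cG\Big)+O(\zeta^4).
\end{equation}
The middle term is nonnegative, so $I\le K\cJ+C\zeta^4$.
\end{proof}

The same argument identifies the order parameter.

\begin{corollary}\label{rsb}
In the setting of Theorem \ref{cost}, let $(t,h,\eps)\to(t_0,h_0,0)$, with
$(\rho,\eps)/|\eps|$ converging to a point of $\mathcal S_\infty$. For
symmetric stationary states with $\cP-\Phi(u)=o(|\eps|^3)$, the pair
$(a-\eps,b)/|\eps|$ converges in law to the pair $(X_*,Y_*)$ of that point.
No sequence of symmetric states with a bounded number of steps achieves
$\cP-\Phi(u)=o(|\eps|^3)$.
\end{corollary}

\begin{proof}
The rescaled pairs are bounded. By \eqref{final} and Theorem \ref{cost},
every limit law minimizes $\cQ$, so Theorem \ref{cubic} identifies it. A
sequence with a bounded number of steps can be made stationary by Lemma
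\ref{symmetric}, without changing the weights or increasing $\cP$. Its limit
would have finite support, whereas $Y_*$ has a continuous part.
\end{proof}

\section{The stability threshold}

We now prove Theorem \ref{threshold}.

\emph{Part (i).} Fix $(t,h)$ with $r>0$, let $\eps\to0$, and take symmetric
stationary states with $\cP-\Phi(u)\le|\eps|^3$. Lemma \ref{local} gives
$\delta\to0$. The linear terms of \eqref{E2} and \eqref{E3} give, up to
$O(\delta^2)$,
$$b_j=0,\qquad a_j=\frac{4\chi d}{r+4\chi},\qquad \eps=(1-r')d .$$
Thus $\delta=O(|\eps|)$, and \eqref{E1} becomes
$$I(q+\eps)=\frac{tr'}{2(1-r')}\,\eps^2+O(|\eps|^3).$$
The claim follows from \eqref{star}, since $r'<r$ and $tr/(1-r)=t_c-t$.

\emph{Part (ii).} Put $\psi(e)=\cJ(1,-e)/e^2$ and $e_0=2/(2-w)$. On
$(0,e_0]$ we have $\psi(e)=3-(1-3w/2)e$, which decreases strictly to
$4/(2-w)$. For $e>e_0$ we have $|B|=e/e_0-1$, and Theorem \ref{cubic} gives
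$\cG=O((e-e_0)^3)$. Hence $\psi$ takes smaller values just beyond $e_0$. The
same theorem gives $\psi_0\le\psi\le\psi_0+3w^2e$ for $e>e_0$, where
$$\psi_0(e)=\Big(\frac{3w^2}4-\frac{w^3}8\Big)e+3w\Big(1-\frac w4\Big)
+\frac3{e_0e}-\frac1{e^2}.$$
The function $\psi$ is continuous, because $\cG$ is finite and convex in $e$.
It follows that $\psi(e)\ge c_3(1+e)$ for some $c_3>0$, and that the minimum
is attained only in a compact subset of $(e_0,\infty)$. These statements are
locally uniform in $w$. The inequalities $\psi_0>2w$ on $(e_0,\infty)$,
$\psi(1/w)<12w$ and $\min\psi<\psi(e_0)$ prove \eqref{kappa}.

Apply Theorem \ref{cost} at $\eps=-\rho e$, with $e$ a minimum point of
$\psi$. This gives
$$\lambda_*\le12K\rho\,\kappa+O(r^2).$$
For the converse, fix a small $\eta>0$ and consider the ratio $2I/\eps^2$ in
\eqref{star}. For $|\eps|\ge\eta$ it is bounded below by a positive constant
near $(t_0,h_0)$, by Lemma \ref{gap} and continuity. For $0<\eps<\eta$ it is
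at least $6K\rho$, by \eqref{right} and $w<2/3$. For $-\eta<\eps<0$,
\eqref{left} and $\psi(e)\ge c_3e$ give
$$\frac{2I(q+\eps)}{\eps^2}\ge2K\rho\,\psi(|\eps|/\rho)\,(1-C|\eps|).$$
Recall that $\kappa<1/2$. For small $r$ the infimum is therefore attained,
and only at points with $-\eps/\rho$ in a fixed compact subset of
$(e_0,\infty)$. Its value is $12K\rho\,\kappa+O(r^2)$, and
$12K\rho=tr=(1-r)(t_c-t)$.

These points and $q$ are the maximizers in \eqref{max} at $\lambda_*$. The
left derivative of $\tilde\alpha$ there is zero, and the right derivative is
at least $\eps^2/4\asymp r^2$.

\emph{Part (iii).} At $r=0$, Theorem \ref{cubic} gives
$\cJ(0,-1)\ge3w^2/4-w^3/8>0$. By \eqref{left}, \eqref{right} and Lemma
\ref{gap}, we have $I(u)\ge c_4|u-q|^3$ on $[-1,1]$, with $c_4>0$. Theorem
\ref{cost} gives $I(u)\le C|u-q|^3$ just below $q$. Inserting both bounds in
\eqref{max} completes the proof. \qed

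\section{Outlook and conclusions}

In a nonzero field, no estimate can establish stability of the quadratically
coupled system in the whole triangle $t+\lambda<t_c$. Near the
Almeida-Thouless line the true boundary has slope $\kappa(w)$, and it is a
line of first order transitions. The cost of lowering the overlap has two
regimes. At leading order it is replica symmetric for
$q-u\le2\rho/(2-w)$, and it is given by a continuously broken solution beyond
this value. The transition lands in the second regime.

Except for Theorem \ref{threshold}(i), our results on the model are
asymptotic at the line. We have not proved that the order parameter has a
continuous part at fixed $r>0$, nor determined the order of the transition
far from the line. It would also be interesting to find the slope for three
or more mutually coupled replicas, the extension proposed in \cite{GT}.

\begin{thebibliography}{99}

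\bibitem{AT} J.R.L. de Almeida and D.J. Thouless, Stability of the
Sherrington-Kirkpatrick solution of a spin glass model, J. Phys. A {\bf 11}
(1978), 983--990.

\bibitem{AC} A. Auffinger and W.-K. Chen, The Parisi formula has a unique
minimizer, Commun. Math. Phys. {\bf 335} (2015), 1429--1444.

\bibitem{BS} E. Bates and Y. Sohn, Parisi formula for balanced Potts spin
glass, Commun. Math. Phys. {\bf 405} (2024).

\bibitem{BR} A.J. Bray and S.A. Roberts, J. Phys. C {\bf 13} (1980), 5405.

\bibitem{CIM} H.-B. Chen, V. Issa and J.-C. Mourrat, The convex structure of
the Parisi formula for multi-species spin glasses, arXiv:2508.06397.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat, On the free energy of vector spin
glasses with non-convex interactions, arXiv:2311.08980.

\bibitem{D} M. Dilucca, L. Leuzzi, G. Parisi, F. Ricci-Tersenghi and
J.J. Ruiz-Lorenzo, Spin glasses in a field show a phase transition varying
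the distance among real replicas (and how to exploit it to find the critical
line in a field), arXiv:2001.08484.

\bibitem{FPV} S. Franz, G. Parisi and M.A. Virasoro, The replica method on
and off equilibrium, J. Phys. I France {\bf 2} (1992), 1869--1880.

\bibitem{G03} F. Guerra, Broken replica symmetry bounds in the mean field
spin glass model, Commun. Math. Phys. {\bf 233} (2003), 1--12.

\bibitem{G06} F. Guerra, The replica symmetric region in the
Sherrington-Kirkpatrick mean field spin glass model. The Almeida-Thouless
line, arXiv:cond-mat/0604674.

\bibitem{GT} F. Guerra and F.L. Toninelli, Quadratic replica coupling in the
Sherrington-Kirkpatrick mean field spin glass model, arXiv:cond-mat/0201091.

\bibitem{I} V. Issa, Existence and uniqueness of permutation-invariant
optimizers for Parisi formula, arXiv:2407.13846.

\bibitem{KN} S. Kusuoka and S. Nakajima, A quantitative replica-symmetric
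bound for Sherrington-Kirkpatrick model in the entire de Almeida-Thouless
region, arXiv:2608.23413.

\bibitem{L} P. Lopatto, Replica symmetry up to the de Almeida-Thouless line
in the Sherrington-Kirkpatrick model, arXiv:2604.11921.

\bibitem{P} D. Panchenko, Free energy in the mixed $p$-spin models with
vector spins, Ann. Probab. {\bf 46} (2018), 865--896; arXiv:1512.04441.

\bibitem{T} M. Talagrand, {\it Mean Field Models for Spin Glasses}, Vol.~II,
Springer, 2011.

\end{thebibliography}
\end{document}
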